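# Rank criteria and closed-form solutions of matrix equations over dual quaternions and other algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems of linear matrix equations over a finite-dimensional associative real algebra. We assume that left coefficients, right coefficients and right-hand sides are independent, and that no product of right coefficients is forced to be square. For such a system we prove that four properties are equivalent: a solvability test by finitely many ranks and Moore–Penrose inverses, a test by one rank equality, a closed form for the general solution, and finiteness of an associated set of indecomposable modules. As applications, we characterize the algebras over which $AX-YB=C$, $AXB=C$ and $(AX,XC)=(B,D)$ have these properties. Over the dual quaternions, coupled two-sided equations with distinct coefficients, one-sided constraints and one-sided free terms have them exactly when every component of the coupling graph is a path with at most four vertices.

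## 1. Introduction

Since Penrose's treatment of $AXB=C$ [1], theorems on linear matrix equations have tended to take one form. They give solvability conditions in Moore–Penrose (M-P) inverses, equivalent rank equalities, and a formula for the general solution. None of these grows with the size of the matrices. Over the quaternions, rank conditions are known for chains of Sylvester-type equations of any length [2, 3], and canonical forms have been used to derive such conditions [4]. Roth-type criteria [5] cover very general systems, but they ask for an equivalence of block matrices instead of a fixed list of ranks.

Motivated by kinematics and hand-eye calibration, Xie and Wang [6] proved a theorem of this form for

$$AX=B,\qquad XC=D \tag{1.1}$$

over the dual quaternions. The equations $AXB=C$ [7] and $AX-YB=C$ [8] followed. Recently Wu, Zhao, Zhu and Lei [9] treated $(AX,CXD,FXG)=(B,E,H)$ with nineteen rank equalities. These results raise two questions. Why do the rank conditions and the formula appear together? For which systems, and over which algebras, can they exist?

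We consider systems

$$\sum_{t\in T_i}\pm A_tX_{j(t)}B_t=C_i\qquad(i\in I) \tag{1.2}$$

in unknowns $X_j$ $(j\in J)$ over a finite-dimensional real algebra $\mathbb A$. Coefficients may be identities and may be repeated, but none occurs on both sides. We assume that the system is *acyclic*: no product of right coefficients is forced to be square. This holds for all the equations displayed above, and fails for $AX-XB=C$.

Theorem 3.1 shows that an acyclic system has a finite criterion if and only if it has a closed-form solution, and identifies the obstruction. Theorem 3.4 deduces that $AX-YB=C$, $AXB=C$ and (1.1) have finite criteria exactly when the cokernels, images and kernels, respectively, of matrices over $\mathbb A$ have finitely many indecomposable summands.

For the dual quaternions we obtain a classification. Let $\Delta$ be a finite bipartite multigraph on $J\sqcup I$. Let $T_i$ be the set of edges at $i\in I$, and let $j(t)$ be the end of $t$ in $J$. Consider

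$$
\begin{cases}
A_jX_j=C_j,\quad X_jB_j=D_j & (j\in J),\\[2pt]
\sum_{t\in T_i}A_tX_{j(t)}B_t+A_iU_i+V_iB_i=C_i & (i\in I),
\end{cases}\tag{1.3}
$$

with unknowns $X_j,U_i,V_i$ and pairwise distinct coefficients. Any of the one-sided equations or terms may be omitted. The dual quaternion systems above are cases with at most three vertices. Theorem 3.6 shows that (1.3) has a finite criterion exactly when every component of $\Delta$ is a path with at most four vertices.

The proofs use the theory of noncommutative rank [10, 11] and Kleiner's theorem [12]. The projection and Yoneda arguments are standard techniques of module theory [13, 14]. The bound of four vertices appears in the classification of *free* quiver representations over dual numbers by Hausel, Letellier and Rodriguez Villegas [15], which we use for necessity. The one-sided parts of (1.3) produce modules that are not free, so sufficiency needs a new finiteness theorem.

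Section 2 contains the definitions, three lemmas and this finiteness theorem. Section 3 proves the main result and its applications. Section 4 gives an example, and Section 5 concludes.

We write $\mathbb D=\mathbb R[\epsilon]/(\epsilon^2)$ and $\mathbb{DQ}=\mathbb D\otimes\mathbb H$. The rank and M-P inverse of $A$ are $r(A)$ and $A^\dagger$, and $L_A=I-A^\dagger A$, $R_A=I-AA^\dagger$. Algebras are associative and unital, and algebras and modules are finite-dimensional. The class of direct summands of powers of a module $Z$ is $\operatorname{add}Z$. A family of modules is *additively finite* if it lies in some $\operatorname{add}Z$. By the Krull–Schmidt theorem, this means that its members have, altogether, finitely many indecomposable summands up to isomorphism. Diagrams of modules are treated as modules in the usual way.

## 2. Preliminary

### 2.1. Definition of systems and criteria

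In (1.2), each $A_t$ is an identity or a *left letter*, and each $B_t$ is an identity or a *right letter*. Values of the left letters, right letters and right-hand sides are denoted by $\mathbf A,\mathbf B,\mathbf C$. They are arbitrary matrices over $\mathbb A$ of conformable sizes. Fix a basis $e_1,\dots,e_d$ of $\mathbb A$. The *components* of $A=\sum A^{(a)}e_a$ are the real matrices $A^{(a)}$.

**Definition 2.1.** Take one vertex for the number of columns of each $X_j$ and each $C_i$. Identify vertices whose numbers are forced to agree by conformability. For each right letter, draw $d$ arrows from its number of columns to its number of rows. The system is *acyclic* if the resulting quiver $\Gamma$ has no oriented cycle.

Bordering all data with zeros to a common size $n\times n$ does not affect consistency. The original solutions are the corners of the new ones. So it suffices to define criteria for square data.

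**Definition 2.2.** An *affine block matrix* has the form $\sum_w\pi_w\otimes D_w$, where the $\pi_w$ are fixed real matrices and each $D_w$ is $I_n$ or a component of the data. An *expression* is obtained from affine block matrices by finitely many sums, products, transposes and M-P inverses, independently of $n$.

A *finite criterion* is a finite list of expressions such that consistency depends only on $n$ and their ranks.

This includes equalities between expressions, which are conditions of rank zero. It also includes quaternion ranks, conjugate transposes and M-P inverses, through the real representation of $\mathbb H$.

### 2.2. The definition of finite type

Assume that the system is acyclic. Through its components, a value $\mathbf B$ is a real representation of $\Gamma$, and every representation arises in this way. Let $v(i),v(j)$ be the vertices of $C_i,X_j$. Stack the components of each $X_j$ and each $C_i$ vertically. Then (1.2) becomes $\mathcal L(X)=\mathbf C$, where

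$$\mathcal L(X)_i=\sum_{j,\beta}A_{ij}^\beta X_jB_\beta .$$

Here $\beta$ runs over the paths $v(i)\to v(j)$ of length at most one. The real $m_i\times m_j$ matrix $A^\beta_{ij}$ is affine in $\mathbf A$. For the pairing $\langle \mathbf C,Y\rangle=\sum_i\operatorname{tr}(C_iY_i)$, the adjoint operator is

$$\mathcal L'(Y)_j=\sum_{i,\beta}B_\beta Y_iA_{ij}^\beta .$$

The system is consistent if and only if $\mathbf C$ is orthogonal to $\ker\mathcal L'$.

Let $P_v$ be the indecomposable projective representation at $v$. A path $\beta:v\to w$ induces $\beta^\sharp:P_w\to P_v$. Put

$$\partial(\mathbf A)=\Big(\sum_\beta\beta^\sharp\otimes A_{ij}^\beta\Big):\ \bigoplus_jP_{v(j)}\otimes\mathbb R^{m_j}\longrightarrow\bigoplus_iP_{v(i)}\otimes\mathbb R^{m_i}.$$

Then $\mathcal L'=\operatorname{Hom}(\partial(\mathbf A),\mathbf B)$.

The Nakayama functor $\mathcal N$ is an equivalence from projectives to injectives, and $\operatorname{Hom}(P,-)^*\cong\operatorname{Hom}(-,\mathcal NP)$ [13]. Set $F(\mathbf A)=\operatorname{coker}\partial(\mathbf A)$ and $G(\mathbf A)=\ker\mathcal N\partial(\mathbf A)$. Naturally in $\mathbf B$, we have

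$$\ker\mathcal L'\cong\operatorname{Hom}(F(\mathbf A),\mathbf B),\qquad \ker\mathcal L\cong\operatorname{Hom}(\mathbf B,G(\mathbf A)).\tag{2.1}$$

All of $\partial,F,G$ respect direct sums in $\mathbf A$.

A map between projectives is the direct sum of a minimal presentation of its cokernel, an isomorphism, and a map with zero target. The dual statement holds for injectives. Hence, if one of the families $\{\partial(\mathbf A)\}$, $\{F(\mathbf A)\}$, $\{G(\mathbf A)\}$ is additively finite, so are the other two.

**Definition 2.3.** In this case the system has *finite type*.

### 2.3. Some important lemmas

**Lemma 2.4** ([10]; [11, Theorem 1.5]). *Let $\mathcal V\subseteq\mathbb R^{q\times q}$ be a linear subspace. There are subspaces $U,V\subseteq\mathbb R^q$ and an integer $m\ge1$ such that $U^T\mathcal VV=0$ and $\mathcal V\otimes\mathbb R^{m\times m}$ contains a matrix of rank $m(2q-\dim U-\dim V)$.*

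**Lemma 2.5.** *The rank of an expression is the difference of the ranks of two affine block matrices in the components of the data and their transposes.*

*Proof.* Call a family of subspaces *definable* if it has the form $\{x:\exists y,\ \Pi'x+\Pi''y=0\}$, with $\Pi',\Pi''$ as in the statement. Its codimension is $r[\Pi'\ \Pi'']-r(\Pi'')$.

By induction, the graphs of $E$ and $E^T$ are definable for every expression $E$. Sums and products only require auxiliary vectors. For inverses, use $(E^\dagger)^T=(E^T)^\dagger$ and

$$y=E^\dagger x\iff E^TEy=E^Tx\ \text{ and }\ \exists z,\ y=E^Tz.$$

Thus $\ker E$ is definable, and its codimension is $r(E)$. ∎

**Lemma 2.6.** *Let $Z_0$ be a fixed module on $\mathbb R^z$. Let $Z=Z(\mathbf A)$ be modules on $\mathbb R^{cn}$ over the same algebra, whose generators act by affine block matrices in $\mathbf A$. Suppose that $Z\in\operatorname{add}Z_0$ for all $\mathbf A$. Then there are homomorphisms*

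$$Z\xrightarrow{\ \iota\ }Z_0\otimes\mathbb R^{zcn}\xrightarrow{\ \pi\ }Z,\qquad\pi\iota=1,$$

*whose matrices are expressions in $\mathbf A$.*

*Proof.* Stacking columns identifies $\operatorname{Hom}(Z_0,Z)$ with the kernel of an affine block matrix $S$. Let $F_1,\dots,F_z$ be the block rows of $L_S$. The maps $f_a$ whose $l$-th column is column $a$ of $F_l$ span $\operatorname{Hom}(Z_0,Z)$.

Similarly, concatenating rows identifies $\operatorname{Hom}(Z,Z_0)$ with the left kernel of an affine block matrix $S'$. Let $G_1,\dots,G_z$ be the block columns of $R_{S'}$. The maps $g_b$ whose $l$-th row is row $b$ of $G_l$ span $\operatorname{Hom}(Z,Z_0)$. Put

$$H=\sum_lG_lF_l=\big(\operatorname{tr}(g_bf_a)\big)_{b,a},\qquad e=\sum_lF_lH^\dagger G_l=\sum_{a,b}(H^\dagger)_{ab}f_ag_b .$$

We claim that $e\in\operatorname{End}Z$ is invertible.

Complexify, and write $Z_0=\bigoplus Y_s^{p_s}$ and $Z=\bigoplus Y_s^{q_s}$, with distinct indecomposables $Y_s$ and $p_s\ge1$. Modulo the radical, maps $f:Z_0\to Z$ and $g:Z\to Z_0$ are tuples of scalar matrices $\bar f_s,\bar g_s$. We have

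$$\operatorname{tr}(gf)=\sum_s\dim Y_s\cdot\operatorname{tr}(\bar g_s\bar f_s),$$

and this is a perfect pairing of such tuples. Since $HH^\dagger H=H$, the tensor $\sum(H^\dagger)_{ab}\bar f_a\otimes\bar g_b$ is the canonical tensor of this pairing. Computing it with matrix units shows that $e$ acts on $Y_s^{q_s}$, modulo the radical, as the nonzero scalar $p_s/\dim Y_s$. This proves the claim.

Thus $e^{-1}=e^\dagger$ is an expression. Take $\pi=[F_1\ \cdots\ F_z]$, and let $\iota$ have block rows $H^\dagger G_le^\dagger$. ∎

### 2.4. A finiteness theorem over the dual numbers

We use four known facts about real matrices. A *line* is a row or a column, and "adding" a line means adding any real multiple of it. Lines may always be rescaled.

* **(F1)** If rows and columns are each linearly ordered and a line may be added to any later one, the matrix reduces to a partial permutation matrix.
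* **(F2)** Every representation of a quiver of type $A_m$ is a direct sum of interval representations [13].

In the next two facts, row operations are unrestricted. Columns are labelled by a finite poset, and a column may be added to one with a greater or equal label.

* **(F3)** If the poset is a union of two chains, the matrix splits into zero lines, blocks $(1)$, and blocks $(1\ 1)$ with incomparable labels [16].
* **(F4)** There are finitely many indecomposable matrices unless the poset contains a full subposet $(1,1,1,1)$, $(2,2,2)$, $(1,3,3)$, $(1,2,5)$ or $(N,4)$ [12]. Here numbers denote chains, $N$ is the four-element zigzag, and the parts are mutually incomparable.

**Theorem 2.7.** *The diagrams of $\mathbb D$-modules*

$$M_1\longrightarrow M_2\xleftarrow{\ f\ }M_3\longrightarrow M_4$$

*in which every map factors through a free module form an additively finite family.*

*Proof.* We split every diagram into blocks from a finite list.

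**Step 1: the matrix of $f$.** Each module is a sum of copies of $\mathbb D$ and $\mathbb R$, and the maps have no components $\mathbb R\to\mathbb R$. Pivot on the invertible entries of $M_1\to M_2$ and then apply (F1). This map becomes a sum of maps with zero target and maps of six types:

| type | $0$ | $1$ | $2$ | $3$ | $\mu$ | $\nu$ |
|---|---|---|---|---|---|---|
| map | $0\to\mathbb D$ | $\mathbb D\xrightarrow{\epsilon}\mathbb D$ | $\mathbb R\hookrightarrow\mathbb D$ | $\mathbb D\xrightarrow{1}\mathbb D$ | $0\to\mathbb R$ | $\mathbb D\twoheadrightarrow\mathbb R$ |

Dually, $M_3\to M_4$ is a sum of maps with zero source and duals of these six. Identify $\mathbb R$ with $\epsilon\mathbb D$ in $M_2$ and with $\mathbb D/\epsilon\mathbb D$ in $M_3$. Then $f$ is a matrix over $\mathbb D$ whose lines have types. Lines of type $\mu$ or $\nu$ are divisible by $\epsilon$, and they vanish where two of them cross.

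Order the types by $\mu<0<1<2<3$ and $\mu<\nu<1$. The homomorphisms between the six maps permit these operations:

1. A line of type $x$ may be added to a line of type $y\ge x$.
2. For $x\in\{0,1,2,3\}$, $\epsilon$ times a line of type $x$ may be added to any line, except from type $3$ to type $0$ or $\mu$.

**Step 2: the standard part.** By (F1), make the standard part of $f$ a partial permutation matrix. It matches some rows with some columns. Let $E$ be the dual part.

Consider an entry of $E$ in a matched line. Operation 2, applied to the partner of that line, changes this entry alone. It is available unless the partner has type $3$ and the line crossing at the entry has type $0$ or $\mu$. We call the freely changeable entries *void* and ignore them.

From now on, $x$ denotes an unmatched line of type $x$, and $x'$ denotes a line of type $x$ whose partner has type $3$. The nonvoid entries occur at the crossings

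$$\text{unprimed}\times\text{unprimed},\qquad\text{primed}\times\{\mu,0\},\qquad 0'\times0',$$

in either order. For $x\le y$ we may add $x$ to $y$, $x$ to $y'$, and $x'$ to $y'$. In the last case the standard part is restored by the opposite operation on the partners. This changes only void entries, unless $x=y=3$. Thus the rows $3'$ and the columns $3'$ transform contragrediently, and no other operations are tied.

**Step 3: the inner block.** Call the lines $\mu,0,\nu$ *inner*, and the other lines just named *outer*. If a line $\mu$ crosses a line $0$ in a nonzero entry, that entry clears both lines and splits off. So we may assume that lines $\mu$ vanish on inner lines. The inner block is then a representation of

$$(\text{row }\nu)-(\text{column }0)-(\text{row }0)-(\text{column }\nu).$$

Decompose it by (F2). The full interval and the interval (column $0$, row $0$) clear all their nonvoid outer entries and split off. Up to transposition, two other intervals have more than one vertex.

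* *(Row $\nu$, column $0$, row $0$).* The two lines $0$ clear each other's outer entries. Only the entries of row $\nu$ in columns $1,2,3$ remain. Regard this block as one outer row of a new type $p$.

  Rows $\mu,\nu$ can be added to it directly. A row $0$ can be added by subtracting it from the block's row $0$ and clearing again. The block can be added to rows $1,2,3$ through the difference of its two rows.

* *(Row $0$, column $\nu$).* The row clears the column. The column then clears the row, except in columns $0'$. Regard this block as one outer row of a new type $q$.

  Rows $\mu,0$ can be added to it, after which we clear again. It can be added to rows $0'$.

A block can be added to another of the same type by adding corresponding rows and performing the opposite operation on their columns. Columns $p,q$ are defined symmetrically.

**Step 4: the outer block.** Now

$$E=\begin{bmatrix}0&E_{12}\\E_{21}&E_{22}\end{bmatrix},$$

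with the remaining inner lines first. The nonvoid part of $E_{22}$ consists of two blocks. One is indexed on both sides by the chain $p<1<2<3$, and the other by $q<0'$.

Within each chain, make the nonzero columns of $E_{12}$ linearly independent, and likewise the nonzero rows of $E_{21}$. Adding inner rows clears $E_{22}$ in these columns, and adding inner columns clears it in these rows. What remains of $E_{22}$ is a direct summand, to which (F1) applies.

**Step 5: the lines $3'$.** Among the rows $\mu,0$ of $E_{12}$, arrange that those which are nonzero outside the columns $3'$ are linearly independent there. Columns $1,2,3,0',1',2'$ can all be added to columns $3'$, so we can clear the columns $3'$ in these rows. Do the same in $E_{21}$.

The lines $3'$, together with the other lines $\mu,0$, now form a direct summand. It consists of a vector space, a map from it to a space with one distinguished subspace, and a map to it from another such space. This is a representation of type $A_5$, and (F2) applies.

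**Step 6: reduction to a poset.** The rest of $E_{12}$ and the rest of $E_{21}$ are independent, and by symmetry we treat $E_{12}$. It has rows $\mu,0,\nu$ and columns $1,2,3,0',1',2'$. Rows $\nu$ are void in primed columns.

Apply (F3) to the rows $\mu$. A block $(1)$ clears its column and splits off. A block $(1\ 1)$ occupies columns $i$ and $j'$ with $j<i$; call it a *pair*, and use its row to clear column $i$. Next apply (F1) to the rows $\nu$ and the unpaired columns $1,2,3$. Only the rows $0$ remain to be reduced. Label their columns as follows:

* $(i,-2)$: an unpaired column $i$ that vanishes on the rows $\nu$;
* $(i,-1)$: an unpaired column $i$ with a $1$ in a row $\nu$;
* $(i,j)$, where $0\le j<i$: the column $j'$ of a pair;
* $(j,j)$: an unpaired column $j'$.

On the rows $0$, a column can be added to any column whose label is componentwise at least as large, without disturbing the normal form:

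* If neither is paired, add directly. If both have second label $-1$, also subtract the target's row $\nu$ from the source's.
* If only the target is paired, add a primed source directly. Subtract an unprimed source from the target's unprimed column, and clear that column again.
* If only the source is paired, add the difference of its two columns.
* If both are paired, add corresponding columns, and subtract the target's row $\mu$ from the source's.

It remains to apply (F4) to

$$\mathcal S=\{(0,0)\}\cup\{(i,j):1\le i\le3,\ -2\le j\le\min(i,2)\}.$$

Let $T\subseteq\mathcal S$ be a union of $c\ge3$ nonempty, mutually incomparable chains.

If $(0,0)\notin T$, then $c=3$ and the chains have first coordinates $1,2,3$. All second coordinates are then distinct and lie in $[-2,1]$, so $|T|\le4$.

If $(0,0)\in T$, the other chains have negative second coordinates, so again $c=3$. If the chain of $(0,0)$ has another element, deleting $(0,0)$ gives $|T|\le5$. Otherwise the remaining elements have distinct first coordinates, and $|T|\le4$.

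Each poset in (F4) contains such a $T$ with $c=4$ or $|T|\ge6$. Hence none occurs in $\mathcal S$. ∎

## 3. The solution of (1.2) and its applications

**Theorem 3.1.** *For an acyclic system (1.2) over a finite-dimensional real algebra, the following statements are equivalent.*

1. *The system has a finite criterion.*
2. *There are affine block matrices $\hat A,\hat B,\hat C$ in $\mathbf A,\mathbf B,\mathbf C$, respectively, such that the system is consistent if and only if*
$$r\begin{bmatrix}\hat A&\hat C\\0&\hat B\end{bmatrix}=r(\hat A)+r(\hat B).\tag{3.1}$$
3. *There is an operator $\mathcal G$ with $\mathcal{LGL}=\mathcal L$ for all data, such that each component of $\mathcal G(\mathbf C)$ is a fixed finite sum of terms $U(\mathbf A)\,C_i^{(a)}\,V(\mathbf B)$, with $U,V$ expressions.*
4. *The system has finite type.*

*When these hold and the system is consistent, its general solution is*

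$$X=\mathcal G(\mathbf C)+W-\mathcal{GL}(W),\qquad W\text{ arbitrary}.\tag{3.2}$$

*Proof.* Under (3), consistency means $\mathcal{LG}(\mathbf C)=\mathbf C$, and (3.2) follows. So each of (2) and (3) implies (1). Parts 1 and 2 below prove (1)⇒(4), and Parts 3 and 4 prove (4)⇒(2) and (4)⇒(3).

**Part 1.** Assume (1). We first replace the criterion by bilinear conditions of bounded size.

By Lemma 2.5, consistency depends only on $n$ and the ranks of affine block matrices $\Pi_1,\dots,\Pi_s$ in the components and their transposes. Let $\Pi$ be their direct sum, bordered to size $kn\times kn$. Fix $\mathbf A,\mathbf B$ and write

$$\Pi=\Pi_0+\Phi(\mathbf C)+\Psi(\mathbf C)^T,$$

where $\Phi,\Psi$ are linear block matrices in the components of $\mathbf C$. Let $S=\operatorname{im}\mathcal L$, with basis $(\mathbf C_l)$. Apply Lemma 2.4 to $\mathbb R\Pi_0+\Phi(S)+\Psi(S)^T$ to obtain $U,V,m$. Put $\rho=2kn-\dim U-\dim V$ and

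$$S'=\{\mathbf C:\ U^T\Phi(\mathbf C)V=0,\ \ V^T\Psi(\mathbf C)U=0\}\supseteq S.$$

We claim that $S'=S$. Some matrix

$$\Pi_0\otimes Z_0+\sum_l\Phi(\mathbf C_l)\otimes Z_l+\sum_l\Psi(\mathbf C_l)^T\otimes Z_l'$$

has rank at least $m\rho$. After perturbing $Z_0$ and multiplying by $I\otimes Z_0^{-1}$, we may take $Z_0=I$. A nonzero complex polynomial in the entries of $Z_l,Z_l'$ cannot vanish whenever $Z_l'=Z_l^*$ for all $l$. So we may also take $Z'_l=Z_l^*$, with $Z_l$ complex.

Let $\tilde Z_l$ be the real $2m\times2m$ representation of $Z_l$. It turns conjugate transposes into transposes and doubles ranks. Consider the coefficients $\mathbf A\otimes I_{2m}$ and $\mathbf B\otimes I_{2m}$. Their consistent right-hand sides form $S\otimes\mathbb R^{2m\times2m}$. At $\mathbf C^0=\sum\mathbf C_l\otimes\tilde Z_l$ we have $r(\Pi)\ge2m\rho$. On all of $S'\otimes\mathbb R^{2m\times2m}$, the subspaces $U\otimes\mathbb R^{2m}$ and $V\otimes\mathbb R^{2m}$ give $r(\Pi)\le2m\rho$.

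Near $\mathbf C^0$ in the latter space, no $r(\Pi_h)$ can decrease and their sum cannot increase. So all these ranks are constant there. By (1), a neighbourhood of $\mathbf C^0$ in $S'\otimes\mathbb R^{2m\times2m}$ consists of consistent right-hand sides. This proves $S'=S$.

**Part 2.** Write $\Phi\oplus\Psi=\sum_{i,a}\theta_{ia}\otimes C_i^{(a)}$, with $\theta_{ia}\in\mathbb R^{2k\times2k}$. By Part 1, $\ker\mathcal L'=S^\perp$ is spanned by the functionals

$$\mathbf C\mapsto x^T(\Phi\oplus\Psi)(\mathbf C)\,y,\qquad x\in U\oplus V,\quad y\in V\oplus U.$$

Reshape $x,y$ as $n\times2k$ matrices $\tilde x,\tilde y$. This functional is $\langle\mathbf C,Y\rangle$, where

$$Y_i=\tilde y\,W_i(x),\qquad W_i(x)=[\theta_{i1}^T\tilde x^T\ \cdots\ \theta_{id}^T\tilde x^T].$$

Let $P=\bigoplus_iP_{v(i)}\otimes\mathbb R^{2k}$, which is independent of $n,\mathbf A,\mathbf B$. The columns of $\tilde y$ define $g_y:P\to\mathbf B$. The matrices $W_i(x)$ define a map $f_x$ from the target of $\partial(\mathbf A)$ to $P$, and $Y=g_yf_x$.

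Since $g_yf_x\partial(\mathbf A)=0$ for every $y$, the image of $f_x\partial(\mathbf A)$ lies in $K=\bigcap_y\ker g_y$. By (2.1), every homomorphism $F(\mathbf A)\to\mathbf B$ therefore factors through a power of $P/K$.

Now let $\mathbf A_0$ be arbitrary. Obtain $\mathbf A$ and $\mathbf B$ by bordering $\mathbf A_0$ and $F(\mathbf A_0)$ to a common square size. Then $F(\mathbf A_0)$ is a summand of both $F(\mathbf A)$ and $\mathbf B$. Its identity map thus factors through a power of $P/K$, so $F(\mathbf A_0)\in\operatorname{add}(P/K)$.

In particular, $F(\mathbf A_0)$ has at most $\dim P$ nonisomorphic indecomposable summands. Since $F$ respects direct sums, the same bound holds for the whole family. This proves (4).

**Part 3.** Assume (4), and choose $N$ with $F(\mathbf A)\in\operatorname{add}N$ for all $\mathbf A$. By (2.1), $\ker\mathcal L'$ is spanned by the composites of maps $Y:F(\mathbf A)\to N$ and $g:N\to\mathbf B$.

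Concatenate the rows of the $Y_i$ into a row vector $x$, and stack the columns of the $g_v$ into a vector $y$. Because $N$ is fixed, the conditions on $Y$ and $g$ read $x\hat A=0$ and $\hat By=0$, with $\hat A,\hat B$ affine block matrices. Moreover,

$$\langle\mathbf C,gY\rangle=\sum_{i,b}\operatorname{row}_b(Y_i)\,C_i\,\operatorname{col}_b(g_{v(i)})=x\hat Cy$$

for a linear block matrix $\hat C$. So consistency means $R_{\hat A}\hat CL_{\hat B}=0$. By the Marsaglia–Styan formula [17], the left side of (3.1) equals $r(\hat A)+r(\hat B)+r(R_{\hat A}\hat CL_{\hat B})$. This proves (2).

**Part 4.** Assume (4). Choose a map $\partial_0$ between projectives such that $\partial=\partial(\mathbf A)$ always lies in $\operatorname{add}\partial_0$. Lemma 2.6 gives $\delta=\partial_0\otimes I$ and morphisms $\iota_h,\pi_h$ $(h=0,1)$, which are expressions in $\mathbf A$, such that

$$\delta\iota_1=\iota_0\partial,\qquad\partial\pi_1=\pi_0\delta,\qquad\pi_h\iota_h=1.$$

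Each has the form $\sum\omega\otimes E_\omega$, where the $\omega$ are fixed maps of projectives and the $E_\omega$ are $n\times n$ expressions in $\mathbf A$.

Denote $\operatorname{Hom}(-,\mathbf B)$ by ${}^\circ$. It turns such a morphism into an operator $Y\mapsto\sum\omega(\mathbf B)YE_\omega$, where the blocks of $\omega(\mathbf B)$ are polynomials in the components of $\mathbf B$. In particular, $\delta^\circ$ is left multiplication by $\partial_0(\mathbf B)$.

Let $\gamma_0$ be left multiplication by $\partial_0(\mathbf B)^\dagger$, and put $\gamma=\iota_0^\circ\gamma_0\pi_1^\circ$. Then

$$\partial^\circ\gamma\,\partial^\circ=\iota_1^\circ\delta^\circ\gamma_0\delta^\circ\pi_0^\circ=\iota_1^\circ\delta^\circ\pi_0^\circ=\partial^\circ\iota_0^\circ\pi_0^\circ=\partial^\circ .$$

Since $\partial^\circ=\mathcal L'$, the adjoint $\mathcal G$ of $\gamma$ satisfies (3). ∎

Two consequences make the theorem easy to apply.

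**Corollary 3.2.** *An acyclic system has a finite criterion over $\mathbb A\otimes\mathbb H$ if and only if it has one over $\mathbb A$. In that case (3.1) and (3.2) for $\mathbb A$ remain valid with quaternion components and conjugate transposes.*

*Proof.* For data over $\mathbb A$, taking real parts turns a solution over $\mathbb A\otimes\mathbb H$ into one over $\mathbb A$. So a criterion over $\mathbb A\otimes\mathbb H$ restricts to one over $\mathbb A$.

Conversely, the embedding $\mathbb H^{n\times n}\to\mathbb R^{4n\times4n}$ respects products, adjoints and M-P inverses, and multiplies ranks by four. So $\mathcal{LGL}=\mathcal L$ holds for quaternion components. Both before and after embedding, consistency means $\mathcal{LG}(\mathbf C)=\mathbf C$. Hence (3.1) also transfers. ∎

**Corollary 3.3.** *Consider an acyclic system. Suppose that $\ker\mathcal L\cong\operatorname{Hom}(\beta(\mathbf B),\alpha(\mathbf A))$ naturally in $\mathbf B$, where the $\alpha(\mathbf A)$ are modules over some algebra and $\beta$ is an additive functor. Suppose also that every $\alpha(\mathbf A)$ is isomorphic to some $\beta(\mathbf B)$. Then the system has finite type if and only if $\{\alpha(\mathbf A)\}$ is additively finite.*

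*Proof.* Suppose that all $G(\mathbf A)$ lie in $\operatorname{add}N$. An isomorphism $\beta(\mathbf B)\to\alpha(\mathbf A)$ corresponds by (2.1) to a map $\mathbf B\to G(\mathbf A)$, which factors through a power of $N$. By naturality, the isomorphism factors through a power of $\beta(N)$. Hence $\alpha(\mathbf A)\in\operatorname{add}\beta(N)$.

Conversely, choose $\mathbf A_1,\dots,\mathbf A_s$ with every $\alpha(\mathbf A)$ in $\operatorname{add}\bigoplus\alpha(\mathbf A_l)$. Then (2.1) and Yoneda's lemma give $G(\mathbf A)\in\operatorname{add}\bigoplus G(\mathbf A_l)$. ∎

We first fix the equation and vary the algebra.

**Theorem 3.4.** *Let $\mathbb A$ be a finite-dimensional real algebra, and let $A$ range over all matrices over $\mathbb A$. The statements of Theorem 3.1 hold:*

1. *for $AX-YB=C$ if and only if $\{\operatorname{coker}A\}$ is additively finite, that is, $\mathbb A$ is representation-finite;*
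2. *for $AXB=C$ if and only if $\{\operatorname{im}A\}$ is additively finite, that is, $\mathbb A$ is torsionless-finite;*
3. *for (1.1) if and only if $\{\ker A\}$ is additively finite.*

*Proof.* Regard matrices as maps of free right modules, and apply Corollary 3.3.

(1) The solutions of $AX=YB$ are the morphisms from the map $B$ to the map $A$. As in Section 2.2, these maps form an additively finite family exactly when their cokernels do.

(2) The solutions of $AXB=0$ are the morphisms of pairs $(\operatorname{im}B\subseteq\mathbb A^m)\to(\ker A\subseteq\mathbb A^n)$, and every submodule of $\mathbb A^m$ is an image. The second pair is equivalent to the surjection $\mathbb A^n\to\operatorname{im}A$. This is the direct sum of a projective cover and a map from a projective to zero. So these pairs are additively finite exactly when the images are.

(3) The solutions of $AX=0$, $XC=0$ form $\operatorname{Hom}(\operatorname{coker}C,\ker A)$, and every module is a cokernel. ∎

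**Corollary 3.5.**

1. *Over the hyper-dual quaternions $\mathbb H[\epsilon_1,\epsilon_2]/(\epsilon_1^2,\epsilon_2^2)$, none of the three systems in Theorem 3.4 has a finite criterion.*
2. *Over $\mathbb H[\epsilon]/(\epsilon^s)$, the system $AX=B$, $XC=D$, $A'XC'=B'$ has a finite criterion if and only if $s\le5$.*

*Proof.* By Corollary 3.2 we may replace $\mathbb H$ by $\mathbb R$.

(1) For $\lambda\in\mathbb R$, the ideal $(\epsilon_1+\lambda\epsilon_2)$ is indecomposable and has annihilator $(\epsilon_1-\lambda\epsilon_2)$. These ideals are therefore pairwise nonisomorphic. Each is a kernel, an image and a cokernel.

(2) Use Corollary 3.3 with $\alpha=(\ker A\cap\ker A'\subseteq\ker A)$. Let $\beta$ be $\operatorname{coker}C$ together with the image of $C'$ in it. Every module with a submodule occurs as a $\beta$. It also occurs as an $\alpha$, because free modules are injective and every module embeds in one. There are finitely many indecomposable such pairs exactly when $s\le5$ [18, (0.1)]. ∎

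We now fix the algebra and vary the system.

**Theorem 3.6.** *Over $\mathbb{DQ}$, the system (1.3), with any choice of its one-sided equations and terms, satisfies the statements of Theorem 3.1 if and only if every connected component of $\Delta$ is a path with at most four vertices.*

*Proof.* The system is acyclic, and by Corollary 3.2 we may work over $\mathbb D$. Setting coefficients and right-hand sides to zero shows that a finite criterion passes to any system obtained by deleting terms or equations. Different components of $\Delta$ give independent systems. So assume that $\Delta$ is connected.

**Necessity.** Delete all one-sided equations and terms. Then $\mathbf A$ is a representation $M$ of $\Delta$, oriented from $J$ to $I$, in free $\mathbb D$-modules. Let $\alpha(\mathbf A)$ consist of the free modules $M_j$ and the submodules

$$K_i=\ker\,[A_t]_{t\in T_i}\subseteq\bigoplus_{t\in T_i}M_{j(t)}.$$

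Define $\beta(\mathbf B)$ likewise from the images of the block columns $(B_t)_{t\in T_i}$. The homogeneous equations say exactly that $(X_j)$ is a morphism $\beta(\mathbf B)\to\alpha(\mathbf A)$. Every system of submodules occurs as a $\beta$. By Corollary 3.3, $\{\alpha(\mathbf A)\}$ is additively finite.

Free $\mathbb D$-modules are the injective ones. Hence $M_i$ is the injective envelope of $(\bigoplus M_{j(t)})/K_i$ plus a free complement. It follows that $\alpha$ induces a bijection, respecting direct sums, from isomorphism classes of free representations without summands concentrated in $I$ to isomorphism classes of systems of submodules. So $\Delta$ has finitely many indecomposable free representations over $\mathbb D$.

The same then holds over $\mathbb C[\epsilon]/(\epsilon^2)$, since a complex representation is a summand of the complexification of its underlying real representation. By [15, Theorem 6.2], a connected quiver with this property has type $A_m$ with $m\le4$.

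**Sufficiency.** It is enough to treat the path with four vertices, with all one-sided equations and terms present. Put $M_j=\ker A_j$ and $M_i=\operatorname{coker}A_i$. The $A_t$ induce maps $\bar A_t:M_j\to M_i$ that factor through free modules. So $M$ is a diagram as in Theorem 2.7.

Let $H_M(\mathbf B)$ be the space of tuples of matrices $X_j,V_i$, with columns in $M_j,M_i$ respectively, such that

$$X_jB_j=0,\qquad\sum_{t\in T_i}\bar A_tX_{j(t)}B_t+V_iB_i=0.$$

This is an additive functor of $M$. Reduction modulo $\operatorname{im}A_i$ gives a map $\ker\mathcal L\to H_M(\mathbf B)$.

Choose real-linear sections of the quotient map onto $M_i$, and of $A_i$ over its image. The first lifts $V_i$, and the second then determines a suitable $U_i$. Both act column by column, so they commute with right multiplication by real matrices. They therefore split $\ker\mathcal L\to H_M(\mathbf B)$ naturally in $\mathbf B$.

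The kernel of this map is parametrized by arbitrary matrices with columns in $\operatorname{im}A_i$ and in $\ker A_i$. It is a sum of functors $\operatorname{Hom}(P_v,-)^*$. Thus

$$\operatorname{Hom}(-,G(\mathbf A))\cong H_M\oplus\operatorname{Hom}(-,Q)$$

with $Q$ injective.

By Theorem 2.7, the diagrams of finitely many values $\mathbf A_1,\dots,\mathbf A_s$ contain every indecomposable summand that occurs. Yoneda's lemma now gives

$$G(\mathbf A)\in\operatorname{add}\Big(\bigoplus_lG(\mathbf A_l)\oplus\bigoplus_v\mathcal NP_v\Big).$$

So the system has finite type. ∎

**Remark 3.7.** The chain

$$A_iX_i+Y_iB_i+C_iZ_iD_i+F_iZ_{i+1}G_i=E_i\qquad(1\le i\le k)$$

has a rank criterion over $\mathbb H$ for every $k$ [3]. By Theorem 3.1 it also has a general solution of the form (3.2). Its graph is a path with $2k+1$ vertices, so over $\mathbb{DQ}$ it has a finite criterion only for $k=1$.

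## 4. Numerical example

**Example 4.1.** The system $A_lXB_l=C_l$ $(l=1,2,3)$ has a vertex of degree three. By Theorem 3.6 it has no finite criterion over $\mathbb{DQ}$. The following data illustrate why.

Let $N$ be the nilpotent Jordan block of size $n$, and let $K\in\mathbb H^{n\times n}$. Take $S_1=0$, $S_2=I$, $S_3=N$ and

$$A_l=\begin{bmatrix}-\epsilon S_l&I\end{bmatrix},\qquad B_l=\begin{bmatrix}I\\\epsilon S_l\end{bmatrix},\qquad C_1=C_2=0,\qquad C_3=\epsilon K.$$

Then $A_lXB_l=X_{21}+\epsilon(X_{22}S_l-S_lX_{11})$. The first two equations say that $X_{21}=0$ and that $X_{11},X_{22}$ have a common standard part $Z$. The third becomes the Sylvester equation $ZN-NZ=K$. It is solvable exactly when $\operatorname{tr}(KN^m)=0$ for $0\le m<n$, a list of conditions that grows with $n$.

For $n=2$ and $K=\begin{bmatrix}i&j\\0&-i\end{bmatrix}$, a solution is $X=Z\oplus Z$ with $Z=\begin{bmatrix}j&0\\-i&0\end{bmatrix}$. For $K=I_2$, any two of the equations have a common solution, but all three do not.

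## 5. Conclusion

For acyclic systems over finite-dimensional real algebras, finite rank criteria and closed-form solutions exist together, and both are governed by finite type. This characterizes the algebras to which the results on (1.1), $AXB=C$ and $AX-YB=C$ extend. Over the dual quaternions, it determines all systems (1.3) that admit such results.

The proof constructs (3.1) and (3.2) from the list of indecomposable summands. We have not written them out for the path with four vertices. Systems with oriented cycles, or with conjugate transposes of the unknowns, are not covered by Theorem 3.1.
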